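# The worst optimal value in interval fractional linear programming: an exact formula and matching lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the worst optimal value of an inequality constrained fractional linear program in which one interval vector multiplies different variables in the numerator and in the denominator. Let this vector have $n-1$ uncertain entries. For a bounded feasible set and a positive denominator, we obtain the exact value from two linear programs and the Perron vectors of two matrices of order $n$. Each linear program contains $n$ copies of the constraint system and $n$ copies of its dual. For $n\ge2$, both the order and the numbers of copies are optimal in the following sense. The value can have algebraic degree $n$. Moreover, consider a deterministic exact method that accesses $m$ real constraints only through optimal solutions of linear programs. Unless one of its programs contains at least $n$ copies of each kind, it needs at least $m$ copies in total in the worst case.

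**Keywords** Fractional linear programming · Optimal value range · Dependent data · Perron vector · Lower bound

**Mathematics Subject Classification** 90C32 · 90C31 · 65G40

## 1 Introduction

The subject of this paper is the fractional linear program

$$\min\ \frac{p^Tx+q_1^Ty+c}{q_2^Tx+p^Ty+d},\quad\text{s.t. } Ax+By\le b,\ x,y\ge0, \tag{1}$$

where $x,y\in\mathbb R^k$, $b\in\mathbb R^m$, and the data range over compact intervals. The two occurrences of $p$ take the same value.

This model was introduced by Mostafaee and Hladík (2020, Sect. 4). Their Theorem 3 expresses the worst optimal value by two programs, and the cost is listed as two linear programs. As their proof observes, however, these programs contain a product of variables. We determine how much of the stated cost can be achieved. Linear programs with rational operations do not suffice. Two larger linear programs, each followed by an eigenvalue problem, do suffice when the feasible set is bounded. We prove matching lower bounds for both ingredients.

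**State-of-the-art** A single linear ratio reduces to one linear program (Charnes and Cooper 1962). The worst case of (1) is a max–min problem for a ratio of bilinear forms, as in the growth model of von Neumann (1945) and in generalized fractional programming.

Such problems are solved iteratively, by Dinkelbach-type methods (Crouzeix et al. 1985; Borde and Crouzeix 1987; Gugat 1996) or by interior point methods (Nesterov and Nemirovskii 1995). Interval data were treated by Hladík (2010). Gorissen (2015) reduces robust fractional programs to one convex program in special cases and uses iteration in general. The recent preprint arXiv:2612.46638 proves oracle lower bounds for the parametric subproblem of a single ratio.

We know of no earlier reduction of the max–min problem to one linear program of polynomial size and one eigenvalue problem. Nor do we know of a lower bound for it that admits arbitrary linear programs over several copies of the constraints.

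**Notation** Interval quantities are written in bold, as in $\boldsymbol p=[\underline p,\overline p]$. Inequalities between matrices hold entrywise. The $i$th row and column of $Y$ are $Y_{i*}$ and $Y_{*i}$, and $e$ is the all-ones vector. The dual of a cone $C$ is $C^*=\{\ell:\ell^Tz\ge0\ \forall z\in C\}$.

**The problem formulation** Let $\overline f$ be the supremum of the optimal values of (1) over all instances of the interval data. We assume the following.

- (A1) Every instance is feasible.
- (A2) In every instance, the denominator is positive on the feasible set.
- (A3) The set $M=\{(x,y)\ge0:\overline Ax+\overline By\le\underline b\}$ is bounded.

The first two assumptions come from Mostafaee and Hladík (2020). Let $n-1$ be the number of entries of $\boldsymbol p$ with positive width $\Delta_i=\overline p_i-\underline p_i$. We list these entries first.

**Content** Section 2 gives the exact formula for $\overline f$. Section 3 shows that its eigenvalue problem is unavoidable. Section 4 proves, in an oracle model, that its linear programs contain the smallest possible numbers of copies of the constraints.

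## 2 An exact formula

The set $M$ is the feasible set of one instance and is contained in all the others. The numerator is largest for $\overline q_1$ and $\overline c$. An inequality "numerator $\ge\theta\cdot$ denominator" stays valid when $(q_2,d)$ is moved to its lower bound if $\theta\ge0$, and to its upper bound if $\theta<0$. Hence

$$\overline f=\max\{\varphi(\underline q_2,\underline d),\ \varphi(\overline q_2,\overline d)\},\qquad \varphi(q_2,d)=\max_{p\in\boldsymbol p}\min_{(x,y)\in M}\frac{p^Tx+\overline q_1^Ty+\overline c}{q_2^Tx+p^Ty+d}.$$

Fix one of the two choices of $(q_2,d)$. For $z=(x,y,t)$, put

$$\begin{aligned}
C&=\{z\ge0:\overline Ax+\overline By\le t\underline b\},\qquad K=\{u\in\mathbb R^n:0\le u_i\le u_n\ \forall i\},\\
Nz&=(\Delta_1x_1,\dots,\Delta_{n-1}x_{n-1},\ \underline p^Tx+\overline q_1^Ty+\overline ct)^T,\\
Dz&=(\Delta_1y_1,\dots,\Delta_{n-1}y_{n-1},\ q_2^Tx+\underline p^Ty+dt)^T.
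\end{aligned}$$

A nonzero $u\in K$ represents the instance $p_i=\underline p_i+\Delta_iu_i/u_n$, $i<n$. By (A1) and (A3), $C$ is the cone generated by $M\times\{1\}$. Thus

$$\varphi=\max_{0\ne u\in K}\ \min_{0\ne z\in C}\ \frac{u^TNz}{u^TDz}. \tag{2}$$

We will use only that $C$ and $K$ are nonzero pointed polyhedral cones with

$$K\subseteq\mathbb R^n_+,\qquad DC\subseteq\mathbb R^n_+,\qquad u^TDz>0\ \text{ for all nonzero }u\in K,\ z\in C. \tag{3}$$

Consider the following system in two $n\times n$ matrices $X,Y$ and a matrix $Z$ with $n$ columns:

$$\begin{aligned}
&Y=DZ,\quad e^TYe=1,\\
&Z_{*i}\in C,\quad (X-NZ)_{*i}\in K^*,&&i=1,\dots,n,\\
&Y_{i*}\in K,\quad (YN-XD)_{i*}\in C^*,&&i=1,\dots,n.
\end{aligned}\tag{4}$$

By the Farkas lemma, membership in $C^*$ or $K^*$ is expressed by linear constraints with nonnegative multipliers. So (4) is a linear feasibility problem.

Replacing products of variables by a matrix is in the spirit of Sherali and Adams (1990). The proof below exploits a nonnegative commutator; such commutators were studied by Bračič et al. (2010).

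**Theorem 1** *Under (3), system (4) is feasible. For every solution, the spectral radius $\rho$ of $Y$ is a positive simple eigenvalue, with left and right eigenvectors $v,w\ge0$ such that $v^Tw=1$. We have*

$$\varphi=\frac{v^TXw}{\rho},$$

*and $(u,z)=(v,Zw)$ is a saddle point of (2).*

*Proof* (i) On compact bases of $K$ and $C$, the bilinear function $u^T(N-\varphi D)z$ has max–min value zero. The minimax theorem gives nonzero $u\in K$ and $z\in C$ with

$$(N-\varphi D)^Tu\in C^*,\qquad(\varphi D-N)z\in K^*.$$

The vectors $u$ and $Dz$ are nonnegative and nonzero. After scaling $z$, the matrices $Z=zu^T$, $Y=(Dz)u^T$ and $X=\varphi Y$ therefore solve (4).

(ii) Take any solution. Then $Y\ge0$ and $Y\neq0$. If row $j$ and column $i$ of $Y$ are nonzero, (3) gives

$$(Y^2)_{ji}=Y_{j*}DZ_{*i}>0.$$

Let $S$ be the set of indices whose row and column are both nonzero. Only indices $l\in S$ contribute to $\sum_lY_{jl}Y_{li}$. Hence $S\ne\emptyset$, and the principal submatrix $Y_{SS}$ has a positive square.

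Expanding the characteristic polynomial along the zero rows and columns of $Y$ shows that its spectrum is that of $Y_{SS}$ together with zeros. By the Perron–Frobenius theorem, $\rho>0$ is simple and strictly dominant. Consequently $(Y/\rho)^j\to wv^T$, where $v,w$ can be chosen nonnegative with $v^Tw=1$.

(iii) The cone conditions in (4) give $Y(X-NZ)\ge0$ and $(YN-XD)Z\ge0$. Adding them, we obtain

$$YX\ge XY.$$

Since $Y\ge0$, induction yields $Y^jX\ge XY^j$. Dividing by $\rho^j$ and passing to the limit gives $wv^TX\ge Xwv^T$. Put $\theta=v^TXw/\rho$. Multiplying by $w$ on the right, or by $v^T$ on the left, we get

$$Xw\le\theta\rho\,w,\qquad v^TX\ge\theta\rho\,v^T.$$

The point $z^*=Zw$ lies in $C$, and $Dz^*=\rho w\ne0$. For each $u\in K$,

$$u^TNz^*\le u^TXw\le\theta\,u^TDz^*.$$

Likewise, $v=Y^Tv/\rho$ lies in $K$, and for each $z\in C$,

$$\rho\,v^TNz=v^TYNz\ge v^TXDz\ge\theta\rho\,v^TDz.$$

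So $(v,z^*)$ is a saddle point with value $\theta$. □

Under (A1)–(A3), the value $\overline f$ and a worst instance are thus obtained from

- 2×LP, each with $O(n(m+k))$ variables and constraints,
- the left and right Perron vectors of two matrices of order $n$.

The choice $K=\mathbb R^n_+$ gives a result for generalized fractional programs with exact data.

**Corollary 1** *Consider $n$ ratios of affine functions whose denominators are positive on a nonempty polytope. The minimum of their maximum, and a minimizer, are obtained from one linear feasibility problem of polynomial size and the Perron vectors of one matrix of order $n$.*

## 3 Lower bound for the eigenvalue problem

For rational data, (4) has a rational solution, and $v,w$ can be chosen over $\mathbb Q(\rho)$. Hence $\overline f$ is algebraic of degree at most $n$. This bound is attained.

**Example 1** Let $k=n\ge2$ and

$$\boldsymbol p=[1,2]^{n-1}\times\{1\},\qquad q_1=q_2=0,\qquad c=d=0. \tag{5}$$

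Let the feasible set be given by $y\ge0$, $e^Ty=1$ and

$$x_i=y_{i+1}\ \ (i\le n-2),\qquad x_{n-1}=y_n+y_1,\qquad x_n=y_1.$$

For fixed $p$, the optimum is attained at a vertex and equals

$$\min\left\{\frac{p_1}{p_2},\dots,\frac{p_{n-1}}{p_n},\frac{p_{n-1}+p_n}{p_1}\right\}.$$

If this minimum is $\sigma$, then $\sigma\le\sigma^{2-n}+\sigma^{1-n}$. So $\sigma$ is at most the positive root $\theta$ of $\theta^n=\theta+1$. Equality holds for $p_i=\theta^{n-i}$, and this vector lies in $\boldsymbol p$ because $\theta>1$ and $\theta^{n-1}=1+1/\theta<2$. Thus $\overline f=\theta$.

The polynomial $\theta^n-\theta-1$ is irreducible over $\mathbb Q$ (Selmer 1956), and its Galois group is $S_n$ (Osada 1987). Optimal values and basic solutions of rational linear programs are rational. Therefore no finite number of linear programs and rational operations produces $\overline f$, and it is not a rational expression in one eigenvalue of a rational matrix of order less than $n$.

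For $n\ge5$, even a finite sequence of radicals and roots of polynomials of degree less than $n$ is insufficient. The Galois closure of such a tower has only composition factors that are cyclic or subquotients of $S_{n-1}$, and $A_n$ is neither.

## 4 Lower bound for the linear programs

System (4) contains the cone $C$ and its dual $n$ times each. The linear programs of Mostafaee and Hladík (2020), like the Dinkelbach subproblems, contain just one copy of the constraints or of their dual. We now show that all $2n$ copies are needed, even when arbitrary computations with the solutions are free.

Fix $n\ge2$ and the objective data (5), and let

$$Q=\{(x,y)\ge0:\ e^Ty=1,\ e^Tx\le1\}.$$

Let $\mathcal M_m$ be the class of nonempty polytopes $M$ cut from $Q$ by at most $m$ real linear inequalities. All of them satisfy (A1)–(A3). Here $t=e^Ty$, so we omit $t$ and write $C=\operatorname{cone}M\subseteq\mathbb R^{2n}$.

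**The model** A *query* is a linear program

$$\min\ \psi^T\xi\quad\text{s.t. }G\xi\ge g,\quad H_i\xi\in C\ (i\in J_1),\quad H_i\xi\in C^*\ (i\in J_2). \tag{6}$$

The real data $\psi,G,g,H_i$ and their finite dimensions are arbitrary. The index sets are disjoint, and we say that (6) has $|J_1|$ *primal copies* and $|J_2|$ *dual copies*. The query is *small* if $|J_1|<n$ or $|J_2|<n$.

A *KKT tuple* is a tuple $(\xi,\lambda,\eta)$ with

$$G\xi\ge g,\quad\lambda\ge0,\quad G^T\lambda+\sum_iH_i^T\eta_i=\psi,\quad\lambda^T(G\xi-g)=0,\quad\eta_i^TH_i\xi=0\ \ \forall i.$$

Its *contacts* are the orthogonal pairs

$$(z_i,\ell_i)=(H_i\xi,\eta_i)\ \ (i\in J_1),\qquad (z_i,\ell_i)=(\eta_i,H_i\xi)\ \ (i\in J_2).$$

An *answer* is an optimal primal–dual solution of (6), that is, a KKT tuple with all contacts in $C\times C^*$. It remains an answer for every other polytope whose cone has this property.

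A *method* knows $n$ and $m$, and chooses each query and its final output deterministically from the previous answers. It has no other access to $M$. Some such restriction is necessary, since a method that reads the constraints and computes for free needs no queries. A method is *exact* if it stops and returns $\overline f$ for every $M\in\mathcal M_m$, whichever answers it receives.

We require each query to have an optimal solution for all nonempty polytopes in $Q$ that are compatible with the previous answers. This costs at most a factor of three. Indeed, feasibility of (6) is tested by minimizing $\sigma\ge0$ with $G\xi+\sigma e\ge g$ in place of $G\xi\ge g$. Boundedness is tested by using $G\xi\ge0$ and $\psi^T\xi\ge-1$ in its place. Both tests are always solvable and have the same numbers of copies as (6).

**Theorem 2** *Let $n\ge2$. Every exact method for $\mathcal M_m$ that makes only small queries uses at least $m$ copies in total in the worst case.*

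The proof is an adversary argument in the sense of Nemirovsky and Yudin (1983). The adversary hides a saddle point, described by a *triple* $\omega=(\tau,u,a)\in\mathbb R^{2n+1}$ with $0<\tau<1$, $a>0$ and $u_n<u_i<2u_n$ for $i<n$. Put

$$P_\omega=(\tau a,\,a),\qquad L_\omega=(u,\,-\tau u).$$

Then

$$L_\omega^TP_{\omega'}=(\tau'-\tau)\,u^Ta'. \tag{7}$$

Moreover,

$$P_\omega\in C\ \text{ and }\ L_\omega\in C^*\quad\Longrightarrow\quad\overline f=\tau. \tag{8}$$

Indeed, the ratio at $P_\omega$ equals $\tau$ for every $p$, while for $p=u/u_n$ it is at least $\tau$ throughout $M$.

The threshold $n$ comes from the first lemma. We use Chevalley's theorem (Harris 1992) in this form: if a polynomial image of a complex constructible set is Zariski dense, then it contains a nonempty Zariski open set.

**Lemma 1** *Let $n\ge2$, and let $\Omega$ be a Zariski dense set of triples. Let $R_1,R_2$ be disjoint finite sets, not both empty. Suppose that each $\omega\in\Omega$ is assigned a real number $\nu$ and positive numbers $s_i,t_i$, $i\in R_1\cup R_2$, such that for all $\omega,\omega'\in\Omega$,*

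$$\nu'-\nu=(\tau'-\tau)\Big[(u^Ta')\sum_{i\in R_1}s_it_i'-(a^Tu')\sum_{i\in R_2}t_is_i'\Big]. \tag{9}$$

*Then $|R_1|\ge n$ and $|R_2|\ge n$.*

*Proof* Denote the two sums in (9) by $\alpha$ and $\beta$. Identity (9) is symmetric under exchanging $u$ with $a$, $s$ with $t$, $R_1$ with $R_2$, and $\nu$ with $-\nu$. We will not use the inequalities defining a triple. So it suffices to prove that $R_1\ne\emptyset$ implies $|R_1|\ge n$ and $R_2\ne\emptyset$.

Let $V$ be the complex Zariski closure of the points $(\omega,\nu,s,t)$. The polynomial identity (9) holds on $V\times V$. By Chevalley's theorem, all $\omega$ in a nonempty Zariski open set $O_1\subseteq\mathbb C^{2n+1}$ lift to $V$. Since $\alpha>0$ on $\Omega\times\Omega$, all pairs $(\omega,\omega')$ in a nonempty Zariski open set $O_2$ lift to points of $V\times V$ with $\alpha\ne0$.

Consider complex configurations $\omega_j=(\tau,u_j,a_j)$ and $\omega'_j=(\tau',u'_j,a'_j)$, $j=0,\dots,n$, where subscripts now label vectors. We require that

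$$u_0^Ta_0'=a_0^Tu_0'=0,\qquad (a_j^Tu_l')_{j,l=1}^n\ \text{ is diagonal and nonsingular}.$$

These configurations form an irreducible variety. It is a product of an affine space, two quadrics that are irreducible because $n\ge2$, the group $GL_n$ of matrices $(a_1,\dots,a_n)$, and the group of nonsingular diagonal matrices.

Each of the following conditions defines a nonempty Zariski open subset:

$$\tau\ne\tau',\qquad\omega_0\in O_1,\qquad\omega'_0\in O_1,\qquad u_j^Ta'_l\ne0,\qquad(\omega_j,\omega_j')\in O_2\qquad(j,l\ge1).$$

For the last one, note that any $a_j,u'_j$ with $a_j^Tu'_j\ne0$ can occur, since $a_j$ can be completed by a basis of $\{a:a^Tu_j'=0\}$. By irreducibility, some configuration satisfies all the conditions. Lift it to $V$ so that $\alpha\ne0$ at each pair $(\omega_j,\omega'_j)$, $j\ge1$.

By (9), points of $V$ with equal $\tau$ have equal $\nu$. Applying (9) to $(\omega_0,\omega_0')$ then shows that all our lifts have the same $\nu$. Hence

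$$(u_j^Ta_l')\,\alpha_{jl}=(a_j^Tu_l')\,\beta_{jl},\qquad j,l=1,\dots,n,$$

where $\alpha_{jl},\beta_{jl}$ are evaluated at the lifts of $(\omega_j,\omega'_l)$. It follows that $(\alpha_{jl})$ is diagonal and nonsingular. It is a sum of $|R_1|$ matrices of rank at most one, so $|R_1|\ge n$. Also $\beta_{11}\ne0$, so $R_2\ne\emptyset$. □

For $\mu>0$, define the open set

$$W(\omega,\mu)=\{(t(P_\omega+\delta),\ s(L_\omega+\delta')):\ s,t>0,\ \|\delta\|<\mu,\ \|\delta'\|<\mu\}.$$

Given a finite family $\mathcal F$ of linear subspaces of $\mathbb R^{2n}$, call a pair *$\mathcal F$-flat* if it lies in $F\times F^\perp$ for some $F\in\mathcal F$.

**Lemma 2** *Fix a small query and a finite family $\mathcal F$. Every nonempty open set of triples contains an $\omega$ with the following property for some $\mu>0$. If each contact of a KKT tuple is $\mathcal F$-flat or lies in $W(\omega,\mu)$, then none of its contacts lies in $W(\omega,\mu)$.*

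*Proof* Suppose that for each $\omega$ in the open set and each $\mu>0$ there is a violating tuple. Its *pattern* consists of

- the support of $\lambda$,
- a nonempty set $R$ of indices whose contacts lie in $W(\omega,\mu)$,
- for each $i\notin R$, a subspace $F_i\in\mathcal F$ with $(z_i,\ell_i)\in F_i\times F_i^\perp$.

There are finitely many patterns. For fixed $\omega$, one of them occurs for arbitrarily small $\mu$, and hence for all $\mu>0$.

We use two standard facts (Bochnak et al. 1998; van den Dries 1998). A semialgebraic family of nonempty sets has a semialgebraic selection. A positive semialgebraic function of $\mu$ is asymptotic, as $\mu\downarrow0$, to a positive constant times a rational power of $\mu$. Thus we can select the tuples so that, for $i\in R$,

$$z_i(\mu)=\mu^{\kappa_i}(t_iP_\omega+o(1)),\qquad\ell_i(\mu)=\mu^{\chi_i}(s_iL_\omega+o(1)), \tag{10}$$

with constants $s_i,t_i>0$ and $\kappa_i,\chi_i\in\mathbb Q$.

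There are countably many choices of a pattern and exponents. Proper algebraic sets have Lebesgue measure zero, so one choice is shared by a Zariski dense set $\Omega$ of triples.

Take $\omega,\omega'\in\Omega$ and their tuples at the same $\mu$. As $\lambda$ and $\lambda'$ have equal supports, $\lambda^TG\xi'=\lambda^Tg=\psi^T\xi$. Multiplying the dual equation by $\xi'$ gives

$$\psi^T\xi'-\psi^T\xi=\sum_{i\in J_1}\ell_i^Tz_i'+\sum_{i\in J_2}(\ell_i')^Tz_i. \tag{11}$$

The terms with $i\notin R$ vanish, because both contacts lie in $F_i\times F_i^\perp$.

Let $\gamma=\min_{i\in R}(\kappa_i+\chi_i)$, and let $R_1\subseteq J_1$ and $R_2\subseteq J_2$ consist of the minimizing indices. Divide (11) by $\mu^\gamma$. By (7) and (10), its right-hand side tends to the right-hand side of (9).

Fix a reference triple in $\Omega$ with selection $\xi^0(\mu)$, and assign to each $\omega\in\Omega$ the number

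$$\nu=\lim_{\mu\downarrow0}\mu^{-\gamma}\,\psi^T(\xi(\mu)-\xi^0(\mu)).$$

This limit exists by the preceding paragraph, and (9) holds. Lemma 1 gives $|J_1|,|J_2|\ge n$, so the query is not small, a contradiction. □

The adversary keeps a *record*. It consists of finitely many nonzero points $z$ and nonzero inequality vectors $\ell$, with $\ell^Tz\ge0$ for every recorded $z$ and $\ell$. The record always includes the inequalities $x\ge0$, $y\ge0$, $e^Tx\le e^Ty$ of $\operatorname{cone}Q$.

A triple $\omega$ is *free* if $L_\omega^Tz>0$ and $\ell^TP_\omega>0$ for all recorded $z$ and $\ell$. Free triples form an open set. The next lemma fixes the feasible set everywhere except near a given free triple.

**Lemma 3** *Let $\omega$ be free and $\mu>0$. The record can be enlarged so that $\omega$ stays free, the cone $I$ generated by the recorded points has full dimension, and the following holds. Let $z,\ell$ be nonzero and orthogonal, let $z$ satisfy the recorded inequalities, and let $\ell\in I^*$. Then*

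$$(z,\ell)\in W(\omega,\mu),\qquad\text{or}\qquad z\in I\ \text{ and }\ \ell^TP_\omega>0.$$

*Proof* Scale all points into the hyperplane $e^Ty=1$, and regard inequality vectors as affine functions on it. Choose affine coordinates $(w,h)\in\mathbb R^{2n-2}\times\mathbb R$ in which the scaled $P_\omega$ is the origin and $L_\omega$ is the function $h$. For $\varepsilon>0$, let

$$\Gamma=\{(w,h):h\ge2\varepsilon\|w\|_\infty-\varepsilon^2\},$$

$$\Gamma_0=\Gamma\cap\{h\le\varepsilon^2\},\qquad\Gamma_1=\Gamma\cap\{\varepsilon^2\le h\le3\varepsilon^2\}.$$

Since $\omega$ is free, for small $\varepsilon$ the old points lie in $\Gamma\cap\{h\ge3\varepsilon^2\}$ and the old inequalities hold on $\Gamma_1$.

Let $I_0$ be the convex hull of $\Gamma_1$ and the old points. The set $E=I_0\cup\Gamma_0$ is convex, because a segment from $\Gamma_0$ to $I_0$ passes through $\Gamma\cap\{h=\varepsilon^2\}$, which belongs to both. So $E$ is a polytope with the origin in its interior. Record the vertices of $\Gamma_1$ and the facet inequalities of $E$. The result is a record for which $\omega$ is free and $I=\operatorname{cone}I_0$ has full dimension.

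Now let $z=(w_0,h_0)\in E$ and $\ell$ be as in the statement. If $h_0>\varepsilon^2$, then $z\in I_0$, and $I_0$ coincides with $E$ near $z$. So $z$ minimizes $\ell$ on $E$ locally, and hence globally. The nonzero function $\ell$ is then nonnegative on $E$ and positive at the origin.

If $h_0\le\varepsilon^2$, then $\|w_0\|_\infty\le\varepsilon$ and $|h_0|\le\varepsilon^2$. Write $\ell=\zeta^T(w-w_0)+s(h-h_0)$. This function is nonnegative on the top face $\{\|w\|_\infty\le2\varepsilon,\ h=3\varepsilon^2\}$ of $\Gamma_1$, whence

$$\varepsilon\|\zeta\|_1\le s(3\varepsilon^2-h_0).$$

As $\ell\ne0$, we get $s>0$ and $\|\zeta\|_1\le4\varepsilon s$. So $z$ and $\ell/s$ are within $O(\varepsilon)$ of the scaled $P_\omega$ and of $L_\omega$, uniformly over all such pairs. For small $\varepsilon$, this gives $(z,\ell)\in W(\omega,\mu)$. □

*Proof of Theorem 2* Initially, the record contains only the inequalities of $\operatorname{cone}Q$, and every triple is free. We show that any small query can be answered so that some triple remains free after the nonzero components of all contacts are recorded.

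(i) Let the query have $r$ copies. Put $\mathcal F_0=\{\{0\},\mathbb R^{2n}\}$ and $W_0=\mathbb R^{2n}\times\mathbb R^{2n}$. For $j=1,\dots,r+1$, proceed as follows.

1. Apply Lemma 2 to $\mathcal F_{j-1}$ and the set of currently free triples with $(P_\omega,L_\omega)\in W_{j-1}$. This set is open and nonempty; for $j>1$ it contains $\omega_{j-1}$. We obtain $\omega_j$ and $W_j=W(\omega_j,\mu_j)$. Decrease $\mu_j$ so that $W_j\subseteq W_{j-1}$.
2. Enlarge the record by Lemma 3, applied to $\omega_j$ and $\mu_j$. Denote the resulting cone by $I_j$.
3. Obtain $\mathcal F_j$ by adding to $\mathcal F_{j-1}$ the linear spans of all faces of $I_j$.

(ii) Put $\omega=\omega_{r+1}$ and $C=\operatorname{cone}(I_{r+1}\cup\{P_\omega\})$. This cone is pointed and has full dimension. It contains all recorded points and satisfies all recorded inequalities, so the query is solvable for it.

Describe $C$ and $C^*$ by their facets, and answer with a strictly complementary optimal solution. Such a solution exists for every solvable linear program (Goldman and Tucker 1956). Its contacts satisfy

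$$\ell_i=0\ \Rightarrow\ z_i\in\operatorname{int}C,\qquad z_i=0\ \Rightarrow\ \ell_i\in\operatorname{int}C^*. \tag{12}$$

For each $j\ge1$, every contact is $\mathcal F_j$-flat or lies in $W_j$. Indeed, a contact with a zero component is $\mathcal F_0$-flat. Any other contact outside $W_j$ has $z_i\in I_j$ by Lemma 3, so $z_i$ lies in the face of $I_j$ on which $\ell_i$ vanishes.

The sets of $\mathcal F_j$-flat contacts, $j=0,\dots,r+1$, form an increasing chain, and there are only $r$ contacts. Hence the sets for some $j-1$ and $j$ coincide. Every contact is then $\mathcal F_{j-1}$-flat or lies in $W_j$. By the choice of $W_j$, no contact lies in $W_j$, and so none lies in $W_{r+1}$.

For a contact with both components nonzero, Lemma 3 now gives $\ell_i^TP_\omega>0$ and $z_i\in I_{r+1}$, whence $L_\omega^Tz_i>0$. For a contact with a zero component, (12) gives the required strict inequality for the other component, since $P_\omega\in C$ and $L_\omega\in C^*$. Thus $\omega$ stays free when the answer is recorded.

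(iii) Suppose that the queries answered so far contain at most $m-1$ copies in total. For a free triple $\omega$, define

$$M_\omega=\{z\in Q:\ L_\omega^Tz\ge0,\ \ \ell^Tz\ge0\text{ for every }\ell\text{ from a contact of an answer}\}.$$

The cone of $M_\omega$ contains $P_\omega$ and all points from the answers. So $M_\omega\in\mathcal M_m$, all the answers are valid for it, and its worst optimal value is $\tau$ by (8).

Free triples form a nonempty open set, so several values of $\tau$ are possible. An exact method therefore cannot stop at this stage. When its next query first brings the total to at least $m$, it does so on the instance $M_\omega\in\mathcal M_m$. □

System (4), with a zero objective, is a query with $n$ primal and $n$ dual copies. Together with Theorem 2, this gives a sharp threshold.

**Corollary 2** *Let $n\ge2$, and allow at most $r_1$ primal and $r_2$ dual copies per query, where $r_1+r_2\ge1$. For exact methods on $\mathcal M_m$,*

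- *one query suffices if $\min\{r_1,r_2\}\ge n$,*
- *at least $m/(r_1+r_2)$ queries are necessary otherwise.*

*If no limit per query is imposed and $m\ge2n$, the smallest worst-case total number of copies is exactly $2n$.*

## 5 Conclusion

Under (A1)–(A3), the worst optimal value of (1) is obtained from two linear programs, provided each contains $n$ primal and $n$ dual copies of the constraints and is followed by an eigenvalue problem of order $n$. For $n\ge2$, the order cannot be lowered. In the model of Sect. 4, removing a single copy forces the number of linear programs to grow at least linearly with the number of constraints.

The latter bound concerns deterministic exact methods with no bound on the encoding length of the data. It does not address approximation or randomized methods. Extending Theorem 1 to unbounded feasible sets also remains open.
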